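# Tight Bounds for Learning Software Constraints from Installation Attempts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Software packages may have dependencies, conflicts and defects that nobody has declared. Ben Basat, Goldstein and Segall showed how to recover them from the pass/fail outcomes of trial installations. We determine how many adaptive trials are needed for $n$ packages with at most $u$ dependencies, $c$ conflicts and $d\ge1$ broken packages, for $n\ge 2(d+u+c)^2$. We give a deterministic and a randomized algorithm, each with a lower bound that matches it up to an absolute constant factor. For fixed $u\ge 1$, the randomized complexity is $\Theta(d(c+1)^u+d^u+(d+c)\log n)$. We also tighten both non-adaptive bounds. Finally, when there are no conflicts and $d$ bounds all uninstallable packages, we show that the complexity is $\Theta\big(\binom{u+d}{d}+2^u+(u+d)\log n\big)$, which can be exponentially smaller than the earlier bounds.

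## 1 Introduction

An administrator who upgrades a system has to know which packages work together. When the package descriptors are incomplete, one can install a subset and see whether it works. Such experiments are slow, so their number should be small.

Ben Basat, Goldstein and Segall [4] formalized this task as the *Full Learning* problem. In their most general scenario, $n$ packages have at most $d$ defects, $u$ dependencies and $c$ conflicts, none of them known in advance. Let $k=d+u+c$, and let $\mathcal S_{n,a,b}$ be the minimum size of a cover-free family (Section 2.3). Their main result [4, Theorem 14] is a non-adaptive algorithm with

$$\sum_{i=0}^{u}\mathcal S_{n,\,k+1-i,\,i+2}\tag{1}$$

queries. They also give an adaptive variant with

$$\mathcal S_{n,\,k,\,u+1}+\mathcal S_{n,\,u+c+1,\,u+2}\tag{2}$$

queries, and remark that the two ideas can be combined. A standard hashing reduction (see [7]) replaces $n$ by $O(k^2)$ in these bounds, at the price of randomization and $O(k\log n)$ further queries. We know of no later improvement. The only adaptive lower bound in [4] that applies to this scenario ignores conflicts, and its tightness is left open.

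### 1.1 Contributions

Our main contribution is the order of the adaptive query complexity. Let $B_{a,b}=(a+b)^{a+b}/(a^ab^b)$, with $0^0=1$. For $1\le i\le m\le u+d$, define

$$h(m,i)=u-\max\{i,\,m-d\}+\mathbf 1_{i=1},$$

$$w(m,i)=\binom mi\mathcal S_{n-m,\,c,\,h(m,i)},\qquad w^*(m,i)=\binom miB_{c,\,h(m,i)}.$$

Both terms are taken to be $0$ when $h(m,i)<0$. Put

$$W=\max_{0\le m\le u+d}\ \sum_{i=1}^m w(m,i),\qquad W^*=\max_{0\le m\le u+d}\ \sum_{i=1}^m w^*(m,i).$$

For $d\ge1$ and $n\ge2k^2$, Theorems 3–6 show that the complexity of Full Learning is

$$\boxed{\ \Theta(W+k\log n)\ \text{ deterministically},\qquad \Theta(W^*+k\log n)\ \text{ with randomization}.\ }$$

In the deterministic case, $W$ has coefficient exactly $1$ in both the lower and the upper bound.

For comparison, fix $u\ge2$. Up to factors of $\log k$, bound (1) has order $k^{u+3}\log n$ and bound (2) has order at least $k^{u+2}\log n$ (see [9]). Our randomized bound is $\Theta(d(c+1)^u+d^u+k\log n)$. If $c$ is fixed too, our deterministic bound is $O(d^u+d^{u-1}\log n)$.

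In these results $d$ counts only the packages that are broken in themselves. In [4] it counts all uninstallable packages, a convention that we call *strict*. Our upper bounds thus hold under a weaker hypothesis than (1) and (2). Section 7 shows that they remain optimal under the strict convention in a wide range: $d\ge2u$ for deterministic algorithms, $d+c\ge5u$ for randomized ones, and every fixed $u$ for both.

That section also settles the strict case $c=0$. For example, when $d=u/4$ the complexity is $\Theta(2^u+u\log n)$. Both (1) and (2) are then at least $2^{5u/4-O(\log u)}$, even after hashing.

Finally, Section 4 improves (1) without using adaptivity, and shows that little further non-adaptive improvement is possible. Table 1 collects the results.

## 2 Preliminaries

Throughout, $k\ge2$ and $n\ge2k^2$. Logarithms are binary. Hidden constants are absolute unless a parameter is declared fixed.

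### 2.1 Learning Algorithms

A query is a set of packages, and the answer says whether it installs successfully. We count queries in the worst case. A non-adaptive algorithm chooses all its queries in advance. A randomized algorithm must be correct with probability at least $2/3$ on every input. We use two standard facts.

**(F1)** If $M$ inputs require pairwise different outputs, then at least $\log(2M/3)$ queries are needed.

**(F2)** If $G$ and $G'$ require different outputs, then with probability at least $1/3$ the run on $G$ makes a query that $G'$ answers differently. Indeed, two runs with the same coins are both correct with at least that probability.

### 2.2 Group Testing

Suppose that we may ask whether a set meets an unknown set $H\subseteq[n]$. Repeated binary search then finds $H$ with $O(1+|H|\log n)$ queries.

We also use a theorem of Angluin and Chen [3]. A graph with at most $n$ vertices and $e$ edges can be learned deterministically with $O(1+e\log n)$ adaptive queries, each asking whether a vertex set contains an edge.

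### 2.3 Cover-Free Families

A set $T$ *covers* a pair $(H,N)$ of disjoint sets if $H\subseteq T$ and $N\cap T=\emptyset$. An $(n,a,b)$-CFF is a family of subsets of an $n$-set in which every pair with $|H|\le b$ and $|N|\le a$ is covered by some member. When $n\ge a+b$, it suffices to check pairs of exactly these sizes. The minimum size of such a family is $\mathcal S_{n,a,b}$.

Note that $1/B_{a,b}=\max_{0\le\rho\le1}\rho^b(1-\rho)^a$. Both $\mathcal S$ and $B$ are nondecreasing in every parameter. For $n\ge a+b$ we have the standard bounds

$$\binom{a+b}b\le B_{a,b}\le(a+b+1)\binom{a+b}b,\qquad \binom{a+b}b\le\mathcal S_{n,a,b}=O\big(1+(a+b)B_{a,b}\log n\big).\tag{3}$$

## 3 Model

### 3.1 Basic Terminology

A *repository* on $P=[n]$ has at most $d$ *broken* packages, at most $u$ *dependencies* and at most $c$ *conflicts*. A dependency is an arc $p\to q$ between distinct packages, with *tail* $p$ and *head* $q$. A conflict is an unordered pair of distinct packages. An installation $I\subseteq P$ *succeeds* if it contains no broken package, contains no conflict, and has no arc leaving it.

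The *closure* $\mathrm{cl}(Q)$ consists of $Q$ and all packages reachable from it. A package $p$ is a *defect* if it lies in no successful installation, that is, if $\mathrm{cl}(p)$ fails. We write $D$ for the set of defects and call the repository *strict* if $|D|\le d$. Two non-defective packages *weakly conflict* if the union of their closures fails.

### 3.2 Learning Objectives

*Full Learning* asks for $D$, for the closure of every non-defective package, and for all weak conflicts. These data determine the family of successful installations and are determined by it. *Maximal Sub-repository* asks only for a largest successful installation.

**Observation 1.** Full Learning requires $\Omega(k\log n)$ queries, even for randomized algorithms on strict repositories.

*Proof.* Let $t=\max\{d,u,c\}\ge k/3$ and fix a package $p$. According to which parameter equals $t$, use a $t$-subset of $P\setminus\{p\}$ as the broken packages, the prerequisites of $p$, or the packages in conflict with $p$. Apply (F1) to these $\binom{n-1}t$ repositories, noting that $t\le\sqrt{n/2}$. ∎

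### 3.3 The Size of the Bounds

Let $V=\max_{s\le u}\binom ks$.

**Lemma 1.** Let $u\ge1$.

(a) Both $W$ and $W^*$ are $\Omega(u(u+c))$.

(b) $V/(u+1)\le W^*\le2k(k+1)V$.

(c) For fixed $u$, $W^*=\Theta\big((d+1)(c+1)^u+d^u\big)$.

*Proof.* (a) By (3), the choice $m=1$ contributes at least $\binom{u+c}u\ge uc$. The choice $m=u$ contributes at least $2^u-1\ge u^2/2$.

(b) Write $h=h(m,i)$. If $i\ge2$, then $m+h\le u+d$ and $i+h\le u$. Hence
$$w^*(m,i)\le(k+1)\binom{m+c+h}{i+h}\le(k+1)V.$$
Also $w^*(m,1)\le k(k+1)V$, and the upper bound follows.

For every $s\le u$, Vandermonde's identity gives

$$\binom{k+1}{s}=\sum_{j=0}^{s}\binom{c+j}{j}\binom{u+d-j}{s-j}.\tag{4}$$

A summand with $j<s$ is at most $w^*(u+d-j,\,s-j)$. The last summand is at most $w^*(1,1)$. This proves the lower bound.

(c) For bounded $h$ we have $B_{c,h}=\Theta((c+1)^h)$. So the term $i=1$ is $O((d+1)(c+1)^u)$, and a term with $2\le i\le u$ is $O((d+1)^i(c+1)^{u-i})$. The terms $w^*(d+1,1)$ and $w^*(d+u,u)$ give the matching lower bound. ∎

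## 4 Learning without Adaptivity

Call a family *$t$-complete* if it is an $(n,t-j,j)$-CFF for every $1\le j\le u+2$. Let $\mathcal N_t$ be the minimum size of such a family. We first strengthen the lower bound $\mathcal S_{n,d+c-1,u+2}$ that follows from [4, Theorem 13].

**Theorem 1.** Suppose that a deterministic **non-adaptive** algorithm solves Full Learning on strict repositories. Then its queries form an $(n,k+1-j,j)$-CFF for $1\le j\le u$. If $c\ge2$, this also holds for $2\le j\le u+2$. In particular, if $u\ge1$ and $c\ge2$, it makes at least $\mathcal N_{k+1}$ queries.

*Proof.* Take disjoint sets $H,N$ with $|H|=j$ and $|N|=k+1-j$. Pick $p\in H$ and make $d$ packages of $N$ broken. We use the other packages to build two repositories $G$ and $G'$.

For $j\le u$, let $p$ depend on the rest of $H$ and conflict with $c$ packages of $N$. Pick another $q\in N$, and let the last $u-j$ packages of $N$ depend on $q$. This defines $G$. Obtain $G'$ by adding $p\to q$.

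For $c\ge2$ and $2\le j\le u+2$, pick $q\in H\setminus\{p\}$. Let $p$ depend on $H\setminus\{p,q\}$ and conflict with $c-1$ packages of $N$. Let the last $u+2-j$ packages of $N$ depend on one of those $c-1$. This defines $G$. Obtain $G'$ by adding the conflict $\{p,q\}$.

In both cases $G$ and $G'$ are strict, and they answer differently exactly on the sets that cover $(H,N)$. One of these sets must therefore be queried. ∎

**Theorem 2.** There is a deterministic **non-adaptive** algorithm for Full Learning with $\mathcal N_{k+2}$ queries.

*Proof.* We use the witness argument of [4] with a tighter count. Query a $(k+2)$-complete family.

Suppose that $K=\mathrm{cl}(Q)$ succeeds, where $|Q|=s\in\{1,2\}$, and let $j=|K|$. At least $j-s$ arcs have their tail in $K$, so $j\le u+2$. Let $N$ consist of the broken packages, the tails outside $K$, and one endpoint outside $K$ of each conflict. Then $|N|\le k+s-j$, and every set that covers $(K,N)$ succeeds. Some query covers this pair. If $s=1$, this remains true after adding any one package outside $K$ to $N$.

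Consequently, $p$ is a defect exactly when no successful query contains it. For non-defective $p$, the closure is the intersection of the successful queries that contain $p$. Two non-defective packages weakly conflict exactly when no successful query contains both. ∎

The test set behind (1) is an $(n,k+3-j,j)$-CFF for all $2\le j\le u+2$, so $\mathcal N_{k+2}$ is at most (1). For $u\ge1$ and $c\ge2$, the remaining gap is a single excluded package.

## 5 Learning with Adaptivity

We begin with the lower bound. Its construction is reused in later sections.

**Theorem 3.** If $d\ge1$, every deterministic **adaptive** algorithm for Full Learning makes at least $W$ queries.

*Proof.* Fix a set $X$ of $m\le u+d$ packages and let $Z=P\setminus X$. To *disable* a set $Y$, make $\min\{d,|Y|\}$ of its packages broken and let each remaining one depend on a broken one. This uses $\max\{0,|Y|-d\}$ arcs. Let $G_0$ be the repository obtained by disabling $X$. In $G_0$, a set succeeds exactly when it avoids $X$.

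Now take $A\subseteq X$ of size $i\ge1$ with $h(m,i)\ge0$. Take disjoint $H,N\subseteq Z$ with $|H|=h(m,i)$ and $|N|=c$. Define $G(A,H,N)$ as follows:

- disable $X\setminus A$;
- if $i\ge2$, put a directed cycle through $A$;
- let one package of $A$ depend on all of $H$ and conflict with all of $N$.

The number of arcs is $\max\{0,m-i-d\}+(i-\mathbf 1_{i=1})+h(m,i)=u$. This repository differs from $G_0$ exactly on the sets $I$ that satisfy $I\cap X=A$ and cover $(H,N)$.

Consider the run on $G_0$. For each $A$, the queries with $I\cap X=A$ must therefore induce an $(n-m,c,h(m,|A|))$-CFF on $Z$. Different sets $A$ account for different queries. Sum over $A$ and maximize over $m$. ∎

The matching algorithm has three phases. From here to the end of the section, $X$ is the set of packages that fail when installed alone, $m=|X|$, and $Z=P\setminus X$. Thus $X$ consists of the broken packages and the tails, and $m\le u+d$. Every $z\in Z$ is non-defective and has closure $\{z\}$.

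### 5.1 Finding the Packages that Fail Alone

**Lemma 2.** With $O(k\log n)$ queries we can find $X$, together with a set $R\supseteq X$ that meets every conflict and satisfies $|R\setminus X|\le c$.

*Proof.* Label the packages with distinct strings of $\lceil\log n\rceil$ bits. Let $\mathcal B$ consist of $P$ and all sets obtained by fixing the value of one bit. For any $p\ne q$, some member of $\mathcal B$ contains $p$ but not $q$.

Start with $R=\emptyset$, and query $F\setminus R$ for all $F\in\mathcal B$. Suppose that one of these sets fails. Since $\emptyset$ succeeds, binary search on its prefixes finds a successful prefix $J$ and a next package $x$ such that $J\cup\{x\}$ fails. Then $x$ is broken, is a tail, or conflicts with a package of $J$. Add $x$ to $R$ and repeat.

Each added package outside $X$ is the first endpoint of some conflict to enter $R$. Hence $|R\setminus X|\le c$, and there are at most $k+1$ passes.

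In the last pass all queries succeed. As $P\setminus R$ succeeds, $R$ contains the broken packages and meets every conflict. By the separating property of $\mathcal B$, it contains every tail. Querying the singletons of $R$ now identifies $X$. ∎

### 5.2 Learning Defects and Dependencies

The *trace* of a non-defective package $x\in X$ is $\mathrm{cl}(x)\cap X$. We guess traces in order of size, so that the prerequisites inherited from smaller traces are already known. Each guess is examined only once.

For a trace $A$, define the following sets:

- $A^\circ$ is the set of packages whose trace is exactly $A$;
- $L_A=Z\cap\mathrm{cl}(A\setminus A^\circ)$;
- $H_A$ is the set of packages in $Z\setminus L_A$ that are heads of arcs from $A^\circ$.

The packages of $A\setminus A^\circ$ are non-defective, and their traces are proper subsets of $A$. No arc starts in $Z$, so every package of $A^\circ$ has closure $K_A=A\cup L_A\cup H_A$.

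Since $K_A$ succeeds, every conflict has an endpoint outside it. Choose one such endpoint for each conflict, and let $N_A$ be the set of chosen endpoints that lie in $Z$. Then $|N_A|\le c$ and $N_A\cap H_A=\emptyset$.

**Lemma 3.** We have $\sum_A|H_A|\le u$, and every trace $A$ satisfies $|H_A|\le h(m,|A|)$. If $|A|\ge2$, then even
$$\sum_{A':\,|A'|\ge2}|H_{A'}|\le h(m,|A|).$$
Both sums range over traces.

*Proof.* Let $E$ be the set of unbroken packages in $X$. Then $|E|\ge\max\{|A|,m-d\}$ for every trace $A$. Each package of $E$ is a tail. Mark one of its outgoing arcs, choosing an arc with head in $X$ whenever possible. At most $u-|E|$ arcs remain unmarked.

Charge each element of $H_A$ to an arc that enters it from $A^\circ$. The sets $A^\circ$ are disjoint, so no arc is charged twice. This gives the first claim.

If $|A'|\ge2$, every package of $(A')^\circ$ reaches another package of $X$, and so has an arc into $X$. Its charged arcs are therefore unmarked. Thus the displayed sum is at most $u-|E|\le h(m,|A|)$.

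If $|A|=1$, at most one arc charged by $H_A$ is marked. Hence $|H_A|\le u-|E|+1\le h(m,1)$. ∎

Algorithm 1 uses a family $\mathcal F_A$ of subsets of $Z$ for each set $A$ that it visits.

> **Algorithm 1: Defects and closures**
>
> Initially, all packages of $X$ are unresolved. Visit the nonempty sets $A\subseteq X$ with $h(m,|A|)\ge0$ in order of nondecreasing size. For each $A$ that contains an unresolved package:
>
> 1. Let $L$ be the set of packages of $Z$ in the recorded closures of the resolved packages of $A$.
> 2. Query $A\cup L\cup T$ for $T\in\mathcal F_A$, until a query succeeds or the family is exhausted.
> 3. If $T$ succeeded, find the least $H\subseteq T\setminus L$ for which $A\cup L\cup H$ succeeds. Resolve every unresolved package of $A$, recording $A\cup L\cup H$ as its closure.
>
> At the end, report the unresolved packages as the defects.

**Lemma 4.** Suppose that for every trace $A$, some member of $\mathcal F_A$ covers $(H_A,N_A)$. Then Algorithm 1 is correct and makes at most $\sum_A|\mathcal F_A|+O(u\log n)$ queries, where the sum is over the visited sets.

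*Proof.* By Lemma 3, every trace is visited. We prove by induction that the resolved packages are exactly those whose traces have been visited, and that their recorded closures are correct.

Suppose first that the current set $A$ is not a trace. If a query in step 2 succeeded, every package of $A$ would be non-defective, with a trace properly contained in $A$. All of $A$ would then be resolved already, and $A$ would have been skipped. So nothing changes.

Now suppose that $A$ is a trace. By induction, its unresolved packages are those of $A^\circ$, and $L=L_A$. If $T$ covers $(H_A,N_A)$, then $A\cup L\cup T=K_A\cup T$. This set has no broken package and no outgoing arc, and it misses the chosen endpoint of every conflict. Hence step 2 finds a success.

Let $T$ be whichever member succeeded. Subsets of $A\cup L\cup T$ contain no broken package and no conflict. Therefore $H_A\subseteq T\setminus L$, and for $Q\subseteq T\setminus L$ the set $(A\cup L\cup T)\setminus Q$ fails exactly when $Q$ meets $H_A$. Group testing thus carries out step 3 with $O(1+|H_A|\log n)$ queries, and the recorded closure is $K_A$.

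There are at most $u$ traces, so by Lemma 3 the total cost of step 3 is $O(u\log n)$. ∎

### 5.3 Learning Conflicts

There may be many more weak conflicts than conflicts. The next lemma pays a logarithm only for the latter.

**Lemma 5.** Given $R$, $X$, $D$ and the closures, all weak conflicts can be found with $O(k\log n+u(u+c))$ queries.

*Proof.* The non-defective packages split into $Y=R\setminus D$ and $F=P\setminus R$. There is no weak conflict inside $F$.

Inside $Y\setminus X$, closures are singletons, and a set fails exactly when it contains a conflict. The Angluin–Chen algorithm handles these pairs with $O(1+c\log n)$ queries. We have $|Y\cap X|\le u$ and $|Y|\le u+c$, so at most $u(u+c)$ other pairs lie in $Y$. For each of them, query the union of the two closures.

It remains to find, for each $y\in Y$, the set $\Gamma(y)$ of packages in $F$ that weakly conflict with $y$. For $T\subseteq F$, the set $\mathrm{cl}(y)\cup T$ fails exactly when $T$ meets $\Gamma(y)$. Treat each distinct closure once, in order of nondecreasing size. The sets $\Gamma(y')$ with $\mathrm{cl}(y')\subsetneq\mathrm{cl}(y)$ are already known and lie in $\Gamma(y)$. Remove them from $F$ and find the rest of $\Gamma(y)$ by group testing.

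A newly found package $z$ conflicts with some $y'\in\mathrm{cl}(y)$. Since $R$ meets every conflict, $y'\in Y$. Since $z$ was not removed, $\mathrm{cl}(y')=\mathrm{cl}(y)$. Charge $z$ to the conflict $\{y',z\}$. No conflict is charged twice, so this part costs $O(k+c\log n)$ queries. ∎

**Theorem 4.** There is a deterministic **adaptive** algorithm for Full Learning with
$$W+O\big(k\log n+u(u+c)\big)=O(W+k\log n)$$
queries.

*Proof.* Apply Lemmas 2, 4 and 5 in turn, taking $\mathcal F_A$ to be a minimum $(n-m,c,h(m,|A|))$-CFF on $Z$. Lemma 3 gives the hypothesis of Lemma 4, and $\sum_A|\mathcal F_A|=\sum_iw(m,i)\le W$. The second form of the bound follows from Lemma 1(a). ∎

## 6 Learning with Randomness

We again start with the lower bound.

**Lemma 6.** Let $|Z|\ge k^2$ and $a+b\le k$. Let $(H,N)$ be a uniformly random pair of disjoint subsets of $Z$ with $|H|=b$ and $|N|=a$. Any fixed set covers $(H,N)$ with probability at most $2/B_{a,b}$.

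*Proof.* Draw the $a+b$ elements independently. A set of density $\rho$ in $Z$ contains the first $b$ and misses the others with probability $\rho^b(1-\rho)^a\le1/B_{a,b}$. Now condition on the elements being distinct, an event of probability at least $1-\binom k2/k^2\ge1/2$. ∎

**Theorem 5.** If $d\ge1$, every randomized **adaptive** algorithm for Full Learning makes at least $W^*/6$ queries.

*Proof.* Use the repositories of Theorem 3, where $|Z|\ge n-k\ge k^2$. Fix $A$. By (F2), for each $(H,N)$ the run on $G_0$ has probability at least $1/3$ of making a query $I$ that satisfies $I\cap X=A$ and covers $(H,N)$. Average over $(H,N)$ and apply Lemma 6. The expected number of queries with $I\cap X=A$ is then at least $B_{c,h(m,|A|)}/6$. Sum over $A$ and maximize over $m$. ∎

For the upper bound we use random families in Algorithm 1. A plain union bound over the traces would lose a factor of $\log u$. We avoid this loss by making the failure probability of a trace proportional to $|H_A|$.

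**Lemma 7.** For $h\ge0$ and $0<\delta\le1/2$, there is a random family of $O(B_{c,h}\log(1/\delta))$ subsets of $Z$ with the following property. A fixed disjoint pair $(H,N)$ with $|N|\le c$ is always covered if $H=\emptyset$. If $1\le|H|\le h$, it is left uncovered with probability at most $\delta|H|/h$.

*Proof.* Include $\emptyset$ and $Z$. This handles $H=\emptyset$ and $c=0$, so assume $h,c\ge1$.

For $r=0,\dots,\lfloor\log h\rfloor$, let $h_r=\lfloor h/2^r\rfloor$ and add $\lceil B_{c,h_r}\ln(2^{r+1}/\delta)\rceil$ independent random sets. Each contains every element of $Z$ independently with probability $h_r/(h_r+c)$.

Given $H\ne\emptyset$, choose $r$ with $h/2^{r+1}<|H|\le h/2^r$. Each set of level $r$ covers $(H,N)$ with probability at least $1/B_{c,h_r}$. So all of them miss with probability at most $\delta/2^{r+1}\le\delta|H|/h$.

To bound the size, write
$$\frac{B_{c,x}}{x+1}=\Big(1+\frac cx\Big)^x\cdot\frac{(1+x/c)^c}{1+x}.$$
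Both factors are nondecreasing in $x>0$, as $c\ge1$. Hence $B_{c,h_r}\le B_{c,h}(h_r+1)/(h+1)\le2^{1-r}B_{c,h}$. Summing over $r$ gives the claimed size. ∎

**Theorem 6.** There is a randomized **adaptive** algorithm for Full Learning with $O(W^*+k\log n)$ queries.

*Proof.* Run the algorithm of Theorem 4, drawing $\mathcal F_A$ from Lemma 7 with $h=h(m,|A|)$. Let $g=\max\{1,m-d\}$. Use $\delta=1/6$ if $|A|\ge2$, and $\delta=1/(6g)$ if $|A|=1$.

The pairs $(H_A,N_A)$ depend only on the repository. By Lemma 3, the failure probabilities of the traces of size at least two sum to at most $1/6$. If a singleton trace exists, then $1\le g\le u$, so $g\cdot h(m,1)=g(u+1-g)\ge u$. Since $\sum_A|H_A|\le u$, the singleton traces also contribute at most $1/6$. The hypothesis of Lemma 4 therefore holds with probability at least $2/3$.

The families with $|A|\ge2$ have total size $O(W^*)$. Those with $|A|=1$ have total size $O(m\log(2g)\,B_{c,h(m,1)})$, which is $O(W^*)$ if $g\le2$. If $g\ge3$, then $h(m-1,2)=h(m,1)$ and $m\log(2g)=O\big(\binom{m-1}2\big)$. Their size is then $O(w^*(m-1,2))=O(W^*)$.

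The remaining costs are as in Theorem 4. We abort any run that exceeds the resulting budget. ∎

## 7 Learning when All Defects are Counted

We now restrict attention to strict repositories, as in [4]. Our upper bounds still apply. The lower bounds need more work, because disabling a set may create more than $d$ defects.

Call $(m,i)$ *admissible* if $i\ge m-d$. For such sizes the repositories $G(A,H,N)$ are strict. Define $W_{\rm adm}$ and $W^*_{\rm adm}$ like $W$ and $W^*$, keeping only the admissible terms. We need one more elementary fact.

**(F3)** Consider a random repository in which every set avoiding a fixed set $X$ succeeds. Suppose that each fixed set meeting $X$ succeeds with probability at most $\varepsilon$, and that each fixed output is correct with probability at most $1/2$. Then at least $1/(6\varepsilon)$ queries are needed.

To see this, fix the coins of a $q$-query algorithm and answer "success" exactly on the sets that avoid $X$. The true run departs from this one with probability at most $q\varepsilon$. So it is correct with probability at most $q\varepsilon+1/2$.

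**Lemma 8.** Let $d\ge1$. On strict repositories, Full Learning requires $W_{\rm adm}/2$ deterministic queries and $W^*_{\rm adm}/12$ randomized queries.

*Proof.* Fix $m$. If $m\le d$, then $G_0$ is strict and the proofs of Theorems 3 and 5 apply.

Let $m>d$. Give each set $A$ of admissible size with $h(m,|A|)\ge0$ a weight: $\mathcal S_{n-m,c,h(m,|A|)}$ in the deterministic case, and $B_{c,h(m,|A|)}$ in the randomized case. Let $\Sigma$ be the total weight. The largest weight occurs at size $m-d$, and at least two sets have that size. So no weight exceeds $\Sigma/2$.

Run a deterministic $q$-query algorithm for at most $q$ queries with the answers of $G_0$. Suppose that for two different sets $A$, the queries with $I\cap X=A$ do not induce the CFF required in Theorem 3. Then two strict repositories with different outputs agree with the run, which is impossible. Hence $q\ge\Sigma/2$.

In the randomized case, choose $A$ with probability proportional to its weight, and then $(H,N)$ uniformly. By Lemma 6, (F3) applies with $\varepsilon=2/\Sigma$. ∎

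**Theorem 7.** Let $d,u\ge1$. On strict repositories, **adaptive** Full Learning requires:

(a) $\Omega(W)$ deterministic queries, if $d\ge2u$ or $u$ is fixed;

(b) $\Omega(W^*)$ randomized queries, if $d+c\ge5u$ or $u$ is fixed;

(c) $W^*/k^{O(1)}$ randomized queries, if $d+c\ge u$;

(d) $W^*/2^{O(\sqrt k+k/c)}$ randomized queries, if $c\ge1$.

*Proof.* *Parts (a) and (b).* By Lemma 8, it suffices to bound the inadmissible terms. They occur only when $g=m-d\ge2$.

The term $i=1$ satisfies $w(m,1)\le2w(m-1,g-1)$, and $(m-1,g-1)$ is admissible. The same holds for $w^*$.

The terms with $2\le i<g$ all have $h(m,i)=u-g$. Their binomial coefficients sum to at most $\sigma_g$, where $\sigma_g=\sum_{i=0}^{g}\binom{d+g}i$. Put $g_0=\lceil d/2\rceil$. If $g\le g_0$, each summand of $\sigma_g$ is at most half the next one, so $\sigma_g\le2\binom{d+g}g$. The terms in question then sum to at most twice the admissible term $(m,g)$. As $g\le u$, this settles the case $d\ge2u$ in both parts.

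If $d+c\ge5u$ and $d<2u$, then $c\ge3u$. For $g_0<g\le u$ we have
$$\sigma_g=2\sigma_{g-1}+\frac dg\binom{d+g-1}{g-1}\le4\sigma_{g-1}.$$
Evaluating $\rho^{x-1}(1-\rho)^c$ at $\rho=x/(c+x)$ shows that $B_{c,x}\ge\frac{c+x}{x}B_{c,x-1}\ge4B_{c,x-1}$ for $1\le x\le u$. Therefore
$$\sigma_gB_{c,u-g}\le\sigma_{g_0}B_{c,u-g_0}\le2w^*(d+g_0,g_0),$$
and the last term is admissible.

If $u$ is fixed and $d<2u$, then $W\le2^{3u}w(1,1)$ and $W^*\le2^{3u}w^*(1,1)$, and $(1,1)$ is admissible.

*Part (c).* With $s=u$, all terms used to bound the summands of (4) are admissible. So for all parameters

$$W^*_{\rm adm}\ge\binom ku\Big/(u+1).\tag{5}$$

If $u\le d+c$, then $V=\binom ku$, and Lemma 1(b) finishes the proof.

*Part (d).* By (c) and Lemma 1(b), it suffices to assume $u>d+c$ and prove the lower bound $2^{k-O(\sqrt k+k/c)}$. We use the standard entropy estimate

$$\binom{M}{M/2+x}\ge\frac{2^{M-4x^2/M}}{M+1}.\tag{6}$$

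Set
$$t=\big\lfloor\min\{\sqrt c,\,k^{1/4}\}\big\rfloor,\qquad c'=c-\binom t2,\qquad \ell=\Big\lfloor\frac{u-d-c'-t}{2t}\Big\rfloor.$$
If $\ell<2$, then $0<u-k/2<3t$, and (5) and (6) suffice.

Otherwise fix a set $X$ of size $m=2(d+t\ell)\le k$. Split it uniformly at random into a *core* of size $m/2$, $t$ *petals* of size $\ell$, and $d$ broken packages. Add the following constraints:

- a directed cycle through the core, and one through each petal;
- one arc from each petal to the core;
- one conflict between every two petals;
- arcs from one core package to $H$, and conflicts between it and $N$, where $H,N$ are random disjoint $c'$-subsets of $P\setminus X$.

This uses $d+2t\ell+t+c'\le u$ arcs and $c$ conflicts. The only defects are the $d$ broken packages.

A set meeting $X$ succeeds only if it covers $(H,N)$ and its intersection with $X$ is the core, or the core together with one petal. The correct output determines the core. So (F3) applies with
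$$\varepsilon=2t\cdot4^{-c'}\Big/\binom m{m/2+\ell}.$$
Finally, $m+2c'\ge k-O(t^2)$ and $4\ell^2/m\le k/t^2$. By (6), $1/\varepsilon\ge2^{k-O(t^2+k/t^2+\log k)}$, as required. ∎

Without conflicts, the non-defective packages can all be installed together. Strictness then allows a different algorithm, which finds the defects first.

**Theorem 8.** On strict repositories with $c=0$, the deterministic and randomized **adaptive** complexities of Full Learning are both
$$\Theta\Big(\binom{u+d}d+2^u+(u+d)\log n\Big).$$
Maximal Sub-repository can be solved deterministically with $\binom{u+d}d+O((u+d)\log n)$ queries.

*Proof.* We start with the lower bound. Its last term is Observation 1. Its first term is trivial if $d=0$ or $u=0$. Otherwise it follows from Lemma 8 and the admissible pair $(u+d,u)$.

For the middle term, let $u\ge4$ and consider a single cycle on $u$ packages. There are $2^{u-1}-u-1$ ways to split these packages into two parts of size at least two. Each split gives another repository, with a cycle on each part. A query distinguishes at most one of them from the single cycle. By (F2), $\Omega(2^u)$ queries are needed.

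For the upper bound, use Lemma 2 to find the set $X$ of packages that fail alone. Query $P\setminus D'$ for every $D'\subseteq X$ with $|D'|\le d$ and $|X\setminus D'|\le u$.

To count these candidates, pad $X$ to $u+d$ elements with dummies. Adding dummies extends distinct candidates to distinct $d$-subsets, so there are at most $\binom{u+d}d$ of them.

The set $D$ is a candidate. Moreover, $P\setminus D$ succeeds and contains every successful installation. It is therefore the largest successful query, which solves Maximal Sub-repository.

Now run Algorithm 1 on the repository $P\setminus D$, with $\mathcal F_A=\{Z\}$ for all $A$. Since $|X\setminus D|\le u$, Lemma 4 bounds the cost by $2^u+O(u\log n)$. ∎

The second statement matches the lower bound $\Omega\big(\binom{u+d}d+d\log(n/d)\big)$ of [4, Theorem 6], up to a constant factor and an additive $O(u\log n)$. When $u=O(d)$, it closes the gap left open there.

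## 8 Related Work

The model, the use of cover-free families for it, and the witness decoding in Theorem 2 come from Ben Basat et al. [4]. Their lower bounds use hidden stars and a cycle hidden among defects. Theorem 1 extends the former, and Theorem 3 combines the two.

Without dependencies, the problem is that of learning a hidden graph, studied by Angluin and Chen [3] and by Abasi and Bshouty [1]. A non-adaptive lower bound in [1] groups the queries by their intersection with a fixed set, as our lower bounds do.

The closest algorithmic precedent is due to Abasi, Bshouty and Mazzawi [2]. They learn monotone DNF by enumerating subsets of the frequent variables and applying a cover-free family to other variables. Dependencies make our problem non-monotone. The ordering by traces and the count in Lemma 3 are what allow our enumeration to meet the lower bound term by term.

Finding a relevant variable by binary search, as in Lemma 2, is standard [6, 8]. Repositories can also be viewed as constraint networks. These can be learned with polynomially many queries if partial assignments may be queried [5], but an installation always assigns every package.

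## 9 Discussion

Table 1 lists our bounds for Full Learning.

| Repositories | Algorithm | Query complexity | Theorems |
|---|---|---|---|
| All, or strict; $u\ge1$, $c\ge2$ | Deterministic, non-adaptive | Between $\mathcal N_{k+1}$ and $\mathcal N_{k+2}$ | 1, 2 |
| All; $d\ge1$ | Deterministic, adaptive | $\Theta(W+k\log n)$ | 3, 4 |
| All; $d\ge1$ | Randomized, adaptive | $\Theta(W^*+k\log n)$ | 5, 6 |
| Strict; $d,u\ge1$; $d\ge2u$ or fixed $u$ | Deterministic, adaptive | $\Theta(W+k\log n)$ | 4, 7 |
| Strict; $d,u\ge1$; $d+c\ge5u$ or fixed $u$ | Randomized, adaptive | $\Theta(W^*+k\log n)$ | 6, 7 |
| Strict; $c=0$ | Either kind, adaptive | $\Theta\big(\binom{u+d}d+2^u+k\log n\big)$ | 8 |

*Table 1. Summary of results for $n\ge2k^2$.*

The randomized bound is explicit, and so is the algorithm that attains it. The deterministic bound, like (1), is expressed through optimal cover-free families, whose sizes are not known exactly. Theorem 3 shows that every deterministic algorithm must contain such families.

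For strict repositories outside the ranges of Table 1, we have not determined the complexity up to a constant factor. Theorem 7 determines the randomized complexity up to a factor polynomial in $k$ when $u\le d+c$, and up to a factor $2^{o(k)}$ when $c\to\infty$. For bounded $c\ge1$ and $u>d+c$, we leave the exponent open. It would also be useful to know how many rounds of adaptivity our bounds require.
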